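# Parametric Inference along Families of Parameters

Claude

*Autonomous unpublished manuscript*

Finding the most likely hidden data in a graphical model, or the best alignment of two sequences, means maximizing a linear function over a lattice polytope. The polytope is the Newton polytope of the probability of the observation, and the linear function is given by the logarithms of the parameters. An optimal solution is an *explanation*, and *parametric inference* asks how it depends on the parameters. For observations of length $n$ and a polytope of dimension $d$, a theorem of [Andrews, 1963] bounds the number of explanations by $O(n^{d(d-1)/(d+1)})$ [Pachter and Sturmfels, 2004].

In applications $d$ is large, but the parameters are seldom free. A substitution matrix is usually a function of a divergence time and a few rates, or a mixture of a few standard matrices. The log-parameters then range over a family of small dimension $h$, which is in general curved. [Mihaescu, 2005] treats the families obtained by freezing all but $h$ coordinates, and finds $O(n^h)$ explanations whatever the value of $d$. Does such a bound hold for other families? If not, does a small family help at all? What is the true exponent?

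We show that the exponent is
$$\frac{dh}{h+2}.$$
In Section 2 we prove that an $h$-dimensional family, flat or curved, has $O(n^{dh/(h+2)})$ explanations (Theorem 5). The only assumption is that the family is definable in an o-minimal structure, as the usual evolutionary models are. Andrews' theorem is the case $h=d-1$.

In Section 3 we show that pairwise sequence alignment over a fixed alphabet attains this exponent for every $1\le h\le d-2$ (Theorem 11). For DNA with a general scoring matrix, the largest number of optimality regions on a segment between two matrices is therefore $n^{16/3-o(1)}$. Here the Pachter–Sturmfels bound is about $n^{14.1}$, and the best published lower bound we know along a line is $\Omega(n^{2/3})$ [Vinzant, 2009]. In Section 4 we give lower bounds, with exponents proportional to $d$, along every nondegenerate analytic curve.

## 1 Explanations along a family

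Let $f$ be a polynomial in the parameters $p_1,\dots,p_D$ whose monomials are the probabilities of the possible hidden data, and let $P=\mathrm{NP}(f)$ be its Newton polytope. We put $w_i=\log p_i$ and write $\mathrm{face}_w(P)$ for the face on which $w\cdot x$ is largest. For $W\subset\mathbb R^D$ define
$$\mathrm{ex}(P,W)=\#\{\mathrm{face}_w(P):w\in W\}.$$
A set of tied solutions thus counts as one outcome. Our lower bounds will produce pairwise disjoint faces, so that no solution is optimal at two of the chosen parameter vectors.

For a lattice polytope $P$ of dimension $k$, let $\mathrm{Vol}(P)$ be $k!$ times its volume relative to the lattice in its affine span. This is a positive integer. For a finite set $A\subset\mathbb Z^D$ we write $\mathrm{Vol}(A)=\mathrm{Vol}(\mathrm{conv}\,A)$. For lattice polytopes of any dimensions,
$$P'\subset P\quad\Longrightarrow\quad \mathrm{Vol}(P')\le \mathrm{Vol}(P).\tag{1}$$
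Indeed, adding a lattice point either enlarges a polytope within its span or erects a pyramid of lattice height at least one. If $f$ has degree at most $n$ and $\dim P=d$, then some projection to $d$ coordinates is injective on $P$ [Mihaescu, 2005, Lemma 5.2]. Hence $\mathrm{Vol}(P)\le d!\,n^d$.

### 1.1 Definable families

Fix an o-minimal expansion of the real field. The reader may take $\mathbb R_{\mathrm{an,exp}}$ [van den Dries and Miller, 1996]. Its definable sets are those described by first-order formulas in polynomials, $\exp$, $\log$, and analytic functions restricted to compact boxes. They include the log-parameters of every algebraic model, and those of substitution matrices $e^{tQ}$ with $Q$ reversible or $tQ$ bounded.

A *definable family* of sets consists of the fibers of one definable set. We use three standard facts from the same reference.

1. A definable set is a finite union of definable $C^2$ cells, and the fibers of cells are cells.
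2. The members of a definable family have a bounded number of connected components.
3. Definable maps do not increase dimension, and the frontier $\overline G\setminus G$ of a nonempty definable set $G$ has smaller dimension than $G$.

### 1.2 The alignment model

Let $\Sigma$ be an alphabet with at least two letters. A *scoring scheme with $d$ parameters* is a surjection $\chi:\Sigma\times\Sigma\to\{1,\dots,d\}$. Given $w\in\mathbb R^d$, aligning $a$ with $b$ scores $w_{ab}:=w_{\chi(a,b)}$, and a letter opposite a space scores zero. Nonzero space scores can be absorbed into the $w_{ab}$, which changes the scores of all alignments by the same amount. General DNA matrices have $d=16$, and symmetric ones have $d=10$.

The *alignment polytope* $P(\sigma^1,\sigma^2)$ is the convex hull of the vectors that count how often an alignment of $\sigma^1$ and $\sigma^2$ uses each parameter. It lies in $[0,n]^d$ if the sequences have length at most $n$. Our constructions use only scores in the open convex cone
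$$\mathcal C=\{w:\ 0<w_{ab}<\min(w_{aa},w_{bb})\ \text{ for all } a\ne b\},$$
where a match beats a mismatch and a mismatch beats two spaces. We assume that $\mathcal C\neq\emptyset$. This holds whenever no match shares its parameter with a mismatch.

## 2 The number of explanations

Andrews' theorem was extended to faces of all dimensions by [Bárány and Larman, 1998]; see [Dillon, 2026] for a recent proof of the original statement. When $W$ is a line, the bound we are after follows from the Szemerédi–Trotter argument for lattice points on convex curves, as in [Iosevich, 2001]. That argument is planar and does not apply to curved families.

We cut the optimal points into pieces until each piece lies in a hyperplane, in the tradition of [Schmidt, 1985] and [Bombieri and Pila, 1989]. At scale $\delta$ there will be about $\delta^{-h}$ pieces, each of relative volume $O(\delta^{h+2})$. Each piece must then be rescaled, which can distort $W$ arbitrarily. Definability keeps this distortion under control.

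### 2.1 Covering a family by patches

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$. An $h$-dimensional *$K$-patch* is a $C^2$ map $\phi$ from an open ball in $\mathbb R^h$ to $\mathbb S$ with three properties: $t_1,\dots,t_h$ occur among the coordinates of $\phi(t)$, the norm of $D\phi$ is at most $K$, and $D\phi$ is $K$-Lipschitz.

**Lemma 1** *Let $h\ge1$, and let $\mathcal W$ be a definable family of subsets of $\mathbb S$ of dimension at most $h$. There is a definable family $\mathcal Z$ of subsets of $\mathbb S$ of dimension at most $h-1$ with the following property. For every $s>0$ there is a $K$ such that each $W\in\mathcal W$ is covered by the closed $s$-neighborhood of one member of $\mathcal Z$ and the images of at most $K$ $h$-dimensional $K$-patches.*

It matters that $\mathcal Z$ does not depend on $s$.

*Proof* We decompose the total space of the family, so that all bounds are uniform in $W$. Split $W$ into $C^2$ cells. Sort the points of each $h$-dimensional cell according to which Plücker coordinate of the tangent space has the largest absolute value. Decompose each part again, with the corresponding $h$ coordinates placed first.

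Apart from a set of dimension less than $h$, this writes $W$ as a bounded number of graphs $\phi(\Omega)$. Here $\Omega\subset[-1,1]^h$ is open, $\phi$ is $C^2$, and $t_1,\dots,t_h$ occur among its coordinates. Cramer's rule gives $|\partial_j\phi_l|\le1$.

For $M>0$, let $\Omega_M$ be the open subset of $\Omega$ on which all second partial derivatives of $\phi$ are less than $M$ in absolute value. On a line parallel to an axis, the bounded function $\partial_j\phi_l$ has a bounded number of intervals of monotonicity. Hence $\int_\Omega|\partial_i\partial_j\phi_l|=O(1)$, and $\mathrm{vol}(\Omega\setminus\Omega_M)=O(1/M)$.

Let $Z$ be the union of the lower-dimensional part of $W$ and the frontiers of all the sets $\phi(\Omega)$ and $\phi(\Omega_M)$. As $W$ and $M$ vary, these sets form a definable family $\mathcal Z$ of dimension at most $h-1$.

Given $s$, put $r=s/\sqrt{dh}$. Choose $M$ so that $\Omega\setminus\Omega_M$ has smaller volume than a ball of radius $r$. Suppose that $\phi(t)$ is farther than $s$ from $Z$, and consider the open ball of radius $r$ about $t$.

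- The ball lies in $\Omega$. Otherwise, follow a radius to its first exit from $\Omega$. There $\phi$ converges to a frontier point of $\phi(\Omega)$ within $s$ of $\phi(t)$.
- The ball meets $\Omega_M$, by the choice of $M$.
- The ball contains no boundary point of $\Omega_M$, since the image of such a point would lie in $Z$ and within $s$ of $\phi(t)$.

So the ball lies in $\Omega_M$. A maximal $r$-separated set of such points $t$ has bounded size, and the balls about them give the required patches. $\square$

Let $X$ be a finite subset of the unit ball of $\mathbb R^d$. Call $x\in X$ *$\eta$-optimal* for $w$ if $w\cdot x\ge w\cdot y-\eta$ for all $y\in X$. The next lemma locates such a point and its parameter by a single $h$-dimensional label. The label adapts the parametrization of monotone maps in [Minty, 1962].

**Lemma 2** *Let $\phi$ be an $h$-dimensional $K$-patch, and let each $x\in X$ be $\eta$-optimal for some $\phi(t_x)$. Put*
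$$\xi_x=(K+1)t_x+D\phi(t_x)^{\mathsf T}x\in\mathbb R^h,$$
*so that $|\xi_x|\le 2K+1$. If the labels $\xi_x$ of a subset $Y\subset X$ have diameter at most $\delta$, where $\delta^2\ge\eta$, then $\mathrm{vol}(\mathrm{conv}\,Y)=O_{d,K}(\delta^{h+2})$.*

*Proof* Take $x,y\in Y$ and put $\tau=t_x-t_y$. The numbers $a=\phi(t_x)\cdot(x-y)$ and $b=\phi(t_y)\cdot(y-x)$ are both at least $-\delta^2$. Taylor's formula at $t_x$ and at $t_y$ gives
$$a+b\le\big(D\phi(t_x)^{\mathsf T}x-D\phi(t_y)^{\mathsf T}y\big)\cdot\tau+K|\tau|^2=(\xi_x-\xi_y)\cdot\tau-|\tau|^2\le\delta|\tau|-|\tau|^2 .$$
It follows that $|\tau|\le2\delta$ and $|a|\le2\delta^2$. Moreover,
$$|D\phi(t_x)^{\mathsf T}(x-y)|\le\delta+(K+1)|\tau|+K|\tau|\le(4K+3)\delta .$$
All singular values of $D\phi$ are at least $1$. So the projection of $x-y$ to the tangent space of the patch at $t_x$ has length at most $(4K+3)\delta$. The unit vector $\phi(t_x)$ is orthogonal to that space. Fixing $x$, we see that $Y$ lies in a box with one side $O(\delta^2)$, $h$ sides $O(\delta)$, and all other sides at most $2$. $\square$

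We next deal with parameters near the exceptional set of Lemma 1.

**Lemma 3** *Let $\mathcal Z$ be a definable family of subsets of $\mathbb S$ of dimension at most $k$. Let $\beta>k/(k+2)$ and $\varepsilon>0$. There are $\eta>0$ and $J$ with the following property. If $Z\in\mathcal Z$, and every point of a finite subset $X$ of the unit ball is $\eta$-optimal for some vector of $Z$, then $X$ is a union of at most $J$ sets $X_i$ with*
$$\sum_i\mathrm{vol}(\mathrm{conv}\,X_i)^\beta\le\varepsilon .$$

*Proof* If $k=0$, then $Z$ has bounded size. The points that are $\eta$-optimal for one vector lie in a slab of width $\eta$, so a small $\eta$ will do.

Let $k\ge1$. Lemma 1 gives a family $\mathcal Z'$ of dimension at most $k-1$. By induction, the statement holds for $\mathcal Z'$ and $\varepsilon/2$ with some $\eta'$. Take the covering of $Z$ from Lemma 1 with $s=\eta'/4$, and require $\eta\le\eta'/2$. A point that is $\eta$-optimal for a vector within $s$ of $z'$ is $\eta'$-optimal for $z'$. The points of this kind therefore contribute at most $\varepsilon/2$.

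Assign each remaining point to a patch, and cut the label space of each patch into $O(\delta^{-k})$ cubes of diameter $\delta$. If $\eta\le\delta^2$, Lemma 2 shows that the resulting sets contribute $O(\delta^{(k+2)\beta-k})$. Choose $\delta$ to make this at most $\varepsilon/2$, and put $\eta=\min(\eta'/2,\delta^2)$. $\square$

### 2.2 Counting the optimal lattice points

Put $\alpha=h/(h+2)$. Call a finite set $A$ *$W$-exposed* if each of its points is the unique maximizer over $A$ of some $w\in W$. Subsets of a $W$-exposed set are again $W$-exposed.

**Proposition 4** *Let $\mathcal W$ be as in Lemma 1. There is a constant $C$ such that $|A|\le C\,\mathrm{Vol}(A)^\alpha$ for every $W\in\mathcal W$ and every nonempty $W$-exposed set $A\subset\mathbb Z^d$.*

*Proof* We use induction on $d$, for all definable families at once. For $d=1$ we have $|A|\le2$. For a matrix $M$, let $W_M$ be the set of unit vectors in the directions of the nonzero vectors of $MW$. For matrices of a fixed size, the sets $W_M$ form a definable family of dimension at most $h$.

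Call $A$ *flat* if it lies in a hyperplane. We may choose this hyperplane so that its lattice points are $a_0+M\mathbb Z^{d-1}$. If $|A|\ge2$, the preimage of $A$ in $\mathbb Z^{d-1}$ is $W_{M^{\mathsf T}}$-exposed. By induction there is a constant $C_0$ such that
$$|A|\le C_0\mathrm{Vol}(A)^\alpha\qquad\text{for flat }A.\tag{2}$$

For sets that are not flat we use a second induction, on the integer $V=\mathrm{Vol}(A)$. By John's theorem, an affine map $T$ sends $\mathrm{conv}\,A$ into the unit ball so that the image contains a ball of radius $1/d$. The set $TA$ is $W_M$-exposed, where $M$ is the inverse transpose of the linear part of $T$. Every subset $A'\subset A$ that is not flat satisfies
$$\mathrm{Vol}(A')\le c_d\,V\,\mathrm{vol}(\mathrm{conv}\,TA').\tag{3}$$

Apply Lemma 1 to the family of all $W_M$ to get $\mathcal Z$. Apply Lemma 3 to $\mathcal Z$ with $k=h-1$, $\beta=\alpha$ and $\varepsilon=1/(2c_d^\alpha)$ to get $\eta$ and $J$. Finally, take the covering of Lemma 1 with $s=\eta/2$. None of these constants depends on $A$ or $W$. Choose one exposing vector for each point of $TA$.

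*Points whose vector is within $s$ of the exceptional set $Z$.* These are $\eta$-optimal for vectors of $Z$, so Lemma 3 divides them into at most $J$ sets $A_i$. By (1) and (2), the flat ones contain at most $JC_0V^\alpha$ points in all. By (3), the others satisfy $\sum\mathrm{Vol}(A_i)^\alpha\le V^\alpha/2$. In particular each has volume less than $V$. By the second induction they contain at most $CV^\alpha/2$ points in all.

*Points assigned to one patch.* Take a half-open cube $Q_0\subset\mathbb R^h$ of bounded size that contains their labels. For a subcube $Q$, let $\ell(Q)$ be its side and $A_Q$ the set of points with labels in $Q$. Starting with $Q_0$, split a cube into $2^h$ equal half-open cubes whenever $A_Q$ is not flat. For each cube that is split, (3) and Lemma 2, with $\eta=0$, give
$$1\le \mathrm{Vol}(A_Q)=O\big(\ell(Q)^{h+2}V\big).$$
Hence the process stops.

If $Q_0$ is not split, (2) bounds the number of points by $C_0V^\alpha$. Otherwise, each final cube $Q$ has a flat set $A_Q$ contained in the set of its parent. By (1) and (2),
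$$|A_Q|=O\big((\ell(Q)^{h+2}V)^\alpha\big)=O\big(\ell(Q)^hV^\alpha\big).$$
The final cubes partition $Q_0$, so the sum of these bounds is $O(V^\alpha)$.

The number of patches is bounded. Thus $|A|\le(C_1+C/2)V^\alpha$, with $C_1$ independent of $C$. The choice $C=\max(C_0,2C_1)$ completes both inductions. $\square$

We can now state the upper bound.

**Theorem 5** *Let $W\subset\mathbb R^D$ be definable, and suppose that $W$, or merely its set of directions $\{w/|w|:0\neq w\in W\}$, has dimension at most $h$, where $h\ge1$. Then every lattice polytope $P\subset\mathbb R^D$ satisfies*
$$\mathrm{ex}(P,W)\le C\,\mathrm{Vol}(P)^{h/(h+2)}.$$
*The constant depends only on $W$, and is uniform as $W$ ranges over a definable family. In particular, if $f$ has degree at most $n$ and $\dim\mathrm{NP}(f)=d$, then*
$$\mathrm{ex}(\mathrm{NP}(f),W)=O\big(n^{dh/(h+2)}\big).$$

*Proof* Fix $j\le D$. For each $j$-dimensional face $F$ exposed by a nonzero vector of $W$, let $a_F$ be the sum of $j+1$ affinely independent vertices of $F$. The point $a_F/(j+1)$ lies in the relative interior of $F$, and so in no other $j$-dimensional face. The points $a_F$ therefore form a $W$-exposed subset of $(j+1)P$. Apply Proposition 4 and (1), and sum over $j$. The vector $w=0$ adds at most one face. $\square$

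### 2.3 Polytope propagation along an affine family

The faces of a linear image of $P$ correspond to the faces of $P$ exposed by the row space of the map. These row spaces form a definable family, which gives the following.

**Corollary 6** *Every linear image in $\mathbb R^{h+1}$ of a lattice polytope $P\subset\mathbb R^D$ has $O_{D,h}(\mathrm{Vol}(P)^{h/(h+2)})$ faces.*

To solve the parametric problem on the family $w^0+\sum_j\lambda_jw^j$, one can run polytope propagation [Pachter and Sturmfels, 2004] after applying the map $x\mapsto(w^0\cdot x,\dots,w^h\cdot x)$. Each intermediate Newton polytope has a lattice translate inside $\mathrm{NP}(f)$. So every polytope that is computed has $O(n^{dh/(h+2)})$ faces. For $h=1$ these are polygons, on which both operations take linear time. A sum-product decomposition of size $S$ is then processed in $O(Sn^{d/3})$ arithmetic operations.

## 3 Alignments with many explanations

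We first build a short dynamic program with many optimal solutions and small coefficients. We put it in the form of a table, and simulate the table by two sequences. The last step spreads the coefficients evenly over the $d$ scoring parameters.

### 3.1 A chain that reads the digits of its parameter

The threefold recursion below, which stores digits in the height of a path, comes from the lower bounds for parametric shortest paths of [Carstensen, 1983] and [Mulmuley and Shah, 2001]. It was made planar by [Gajjar and Radhakrishnan, 2019], who obtain $B^m$ optimal paths with coefficients bounded by $B^{O(m^2)}$. We need slopes of size $B^{m+O(1)}$ and intercepts of size $B^{2m+O(1)}$.

Fix $m\ge1$, let $B\ge2$, and put
$$H=mB,\qquad R=8m3^mH,\qquad \rho_j=R^{m-1-j}\quad(0\le j<m).$$
The variables are *heights* $y_t\in\{0,\dots,H\}$ for $0\le t<3^m$. Write each $t\ge1$ as $3^iu$ with $3\nmid u$, and call $i(t)=i$ its *level*. Let $\mathrm{sg}(t)=\pm1$ be congruent to $u$ modulo $3$. Define $r_t=\mathrm{sg}(t)(y_t-y_{t-1})$ and, for $0\le j<i(t)$,
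$$g_{t,j}=\mathrm{sg}(t)\big(y_{t+3^j-1}\,r_{t+3^j}-y_{t-3^j}\,r_{t-3^j}\big).$$
The score of $y$ is
$$\Phi_\lambda(y)=-y_0+\sum_{t\ge1}\rho_{i(t)}\Big(2\lambda r_t-\rho_{i(t)}r_t^2-2\sum_{j<i(t)}\rho_j\,g_{t,j}\Big).$$
It is quadratic in $y$, and only equal or consecutive heights are multiplied together.

For digits $x=(x_0,\dots,x_{m-1})\in\{0,\dots,B-1\}^m$, put $\lambda(x)=\sum_jx_j\rho_j$. Let $y^x_t$ be the sum of those $x_j$ for which the digit of $3^j$ in the ternary expansion of $t$ is $1$. For example, when $m=2$,
$$y^x=(0,\ x_0,\ 0,\ x_1,\ x_0+x_1,\ x_1,\ 0,\ x_0,\ 0).$$
Reading off ternary digits shows that $y=y^x$ satisfies
$$r_t=x_{i(t)},\qquad y_{t+3^j-1}=y_t,\qquad y_{t-3^j}=y_{t-1}\qquad(j<i(t)).\tag{4}$$

**Lemma 7** *The sequence $y^x$ is the unique maximizer of $\Phi_{\lambda(x)}$.*

*Proof* For any $y$, put $e_t=r_t-x_{i(t)}$ and $\Delta=\sum_t\rho_{i(t)}^2|e_t|$. Let $\Psi$ be obtained from $\Phi=\Phi_{\lambda(x)}$ by replacing each $g_{t,j}$ with $r_tx_j$. An index $t$ of level $i$ contributes to $\Psi$ the amount
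$$\rho_i^2\big(2r_t(x_i+\theta_i)-r_t^2\big),\qquad\text{where }0\le\theta_i=\sum_{j>i}x_jR^{i-j}\le\tfrac14 .$$
Since $e_t$ is an integer, $2e_t\theta_i-e_t^2\le-|e_t|/2$. Hence $\Psi(y)\le\Psi(y^x)-y_0-\Delta/2$.

By (4), the difference $y_{t+3^j-1}-y_t$ equals the sum of $\mathrm{sg}(s)e_s$ over $t<s<t+3^j$. Likewise $y_{t-1}-y_{t-3^j}$ equals this sum over $t-3^j<s<t$. Also $r_{t\pm3^j}=x_j+e_{t\pm3^j}$. Therefore
$$|g_{t,j}-r_tx_j|\le H\sum_{0<|s-t|\le3^j}|e_s| .$$
Every $s$ in this sum has level at most $j<i(t)$, so $\rho_{i(t)}\rho_j\le\rho_{i(s)}^2/R$. There are fewer than $m3^m$ pairs $(t,j)$, and so
$$|\Phi(y)-\Psi(y)|\le 2m3^mH\Delta/R=\Delta/4 .$$
In particular $\Phi(y^x)=\Psi(y^x)$, and $\Phi(y)\le\Phi(y^x)-y_0-\Delta/4$. Finally, $y_0=\Delta=0$ only for $y=y^x$. $\square$

### 3.2 Tables and staircases

A *table* has entries $c(p,z)$ in columns $p=1,\dots,T$ and rows $z=0,\dots,Z$. A *staircase* is a sequence of rows $z_1\le\dots\le z_T$, and its value is $\sum_pc(p,z_p)$.

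**Lemma 8** *Fix $h,m\ge1$. Let $B$ be sufficiently large and put $N=B^{m+1}$. There is a table with $T,Z\le B^2$ whose entries are functions $c_0+c_1\lambda_1+\dots+c_h\lambda_h$, with integer coefficients satisfying*
$$|c_0|\le N^2,\qquad |c_1|,\dots,|c_h|\le N,\tag{5}$$
*and there is a set $\Lambda\subset\{0,\dots,N\}^h$ of size $B^{mh}$, such that no staircase is optimal at two points of $\Lambda$.*

*Proof* Place $h$ independent copies of the chain end to end, with parameters $\lambda_1,\dots,\lambda_h$. Let $\Lambda$ consist of the vectors whose coordinates all have the form $\lambda(x)$. By Lemma 7, the points of $\Lambda$ have distinct and unique maximizers. The total score has the form
$$\sum_tf_t(y_t;\lambda)+\sum_tJ_t\,y_{t-1}y_t,\tag{6}$$
where $J_t$ does not depend on $\lambda$. Going from left to right and substituting $H-y_t$ for $y_t$ where necessary, we may assume that all $J_t\ge0$. Set $J_t=0$ beyond the end of the chain.

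Represent the value $y$ of the variable $y_t$ by the row $t(H+1)+y$, and call these rows *band $t$*. Give each $t$ a main column. Only band $t$ is allowed in it, and the entries are $f_t(y;\lambda)+J_{t+1}Hy$. Between the main columns $t-1$ and $t$, insert columns numbered $k=1,\dots,H$. Column $k$ allows two kinds of cells:

- every value $y$ of band $t-1$, with entry $-J_ty$;
- the values $y'>H-k$ of band $t$, with entry $0$.

Suppose that a staircase uses only allowed cells and takes the values $y$ and $y'$ in these two main columns. For $k\le H-y'$ it must be in band $t-1$, at a value at least $y$. All inserted entries are nonpositive, so the inserted columns contribute at most $-J_ty(H-y')$. Equality is reached by staying at $y$ through column $H-y'$ and then moving to $y'$. Thus the best value of an allowed staircase with prescribed main columns is exactly (6).

Now $T,Z=O(B)$, and the points of $\Lambda$ have coordinates $O(B^m)$. The allowed entries have $c_0=O(B^{2m})$ and $c_j=O(B^m)$ for $j\ge1$. A negative constant of size $O(B^{2m+1})$ in every other cell keeps the optimal staircases within the allowed cells, for all $\lambda\in\Lambda$. The stated bounds follow for large $B$. $\square$

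### 3.3 From tables to sequences

For $0<\gamma<1$, let $\mathcal C_\gamma$ be the open cone of vectors which, after scaling to $|w|_\infty=1$, satisfy
$$\gamma<w_{ab}<\min(w_{aa},w_{bb})-\gamma\qquad(a\neq b).$$
Encoding a choice by the shift between two padded strings is familiar from hardness proofs for string problems, such as [Bringmann and Künnemann, 2015]. The construction below is exact on all of $\mathcal C_\gamma$. It reserves no letter as a separator, since that would cost us parameters.

**Proposition 9** *Fix the scoring scheme and $\gamma$, and let $M,U\ge2$ be integers. Consider a table with $T,Z\le M$ whose entries are vectors $v(p,z)\in\mathbb Z^d$ with $|v(p,z)|_\infty\le U$. There are sequences $\sigma^1,\sigma^2$ of length $O(M^6U\log^2(MU))$ and a vector $v_0$ such that, for all $w\in\mathcal C_\gamma$, the optimal alignment score is*
$$w\cdot v_0+\max_{z_1\le\dots\le z_T}\ \sum_pw\cdot v(p,z_p).\tag{7}$$
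*If no staircase is optimal for two of the vectors $w^1,\dots,w^k\in\mathcal C_\gamma$, then these vectors expose pairwise disjoint faces of $P(\sigma^1,\sigma^2)$.*

*Proof* Scale $w$ so that $|w|_\infty=1$. Adding one vector to all entries changes only $v_0$, so we may assume that their coordinates lie in $[0,2U]$.

For a word $\mu$, let $\|\mu\|$ be the sum of $w_{aa}$ over its letters. We use three simple facts.

- An alignment of $\mu$ and $\mu'$ scores at most $\min(\|\mu\|,\|\mu'\|)$.
- Call a letter of $\mu$ a *defect* if it is not aligned with an equal letter. An alignment with $j$ defects scores at most $\|\mu\|-\gamma j$.
- Removing a common prefix or suffix $\pi$ lowers the optimal score by exactly $\|\pi\|$. Indeed, suppose that two equal first letters $a$ are not aligned with each other. Then at most one of them is aligned with a letter, and that pair scores at most $w_{aa}$.

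*The sequences.* We make a list of $E=O(M^2)$ *marks* $(\mu_e,\mu'_e,z_e^*)$, of two kinds.

- For each cell $(p,z)$ and each $k\le d$ there is a *data mark* $(a^c,b^c,z)$, where $\chi(a,b)=k$ and $c=v_k(p,z)$.
- A *skip mark* is $(a_0^G,\emptyset,0)$, where $a_0$ is a fixed letter and $G=\lfloor2UE/\gamma\rfloor+1$.

List the data marks column by column. Put $Z$ skip marks before each column and after the last one.

Let $\kappa\ge1$ be least such that $g=2^\kappa\ge10G\kappa/\gamma$. Let $\Gamma$ be a binary de Bruijn word of length $g$ on $a_0$ and one other letter. It contains $g/2\ge G$ copies of $a_0$, and equal factors of length $\kappa$ in $\Gamma\Gamma\Gamma\cdots$ begin at positions congruent modulo $g$. Put
$$L=(Z+E)g,\qquad s=6(Z+E)\kappa .$$
Obtain $\sigma^1$ from $\Gamma^{(E+1)s}$ by inserting $\mu_e$ after copy number $es$. Obtain $\sigma^2$ from $\Gamma^{(E+1)s+Z}$ by inserting $\mu'_e$ after copy number $es+z^*_e$. Both lengths are $O(Esg)$, which is within the stated bound. We call the copies of $\Gamma$ the *skeleton*.

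*Alignments that attain (7).* Select $Z$ of the skip marks. Align each copy of $\Gamma$ in $\sigma^1$ with the copy $z$ places later in $\sigma^2$, where $z$ is the number of selected marks already passed. At a selected mark, match $a_0^G$ inside the copy of $\Gamma$ that is skipped. At a data mark with $z=z^*_e$, align $\mu_e$ with $\mu'_e$. Every staircase arises as the sequence of shifts $z$ at the columns. Its alignment scores
$$(E+1)s\|\Gamma\|+ZG_0+\sum_pw\cdot v(p,z_p),\qquad\text{where } G_0=Gw_{a_0a_0}\in[\gamma G,\,G].\tag{8}$$
The first two terms are linear in $w$ and define $v_0$. It remains to show that no alignment does better.

*Cutting an optimal alignment.* By (8), an optimal alignment scores at least $\|\sigma^1\|-EG$, so it has at most $EG/\gamma$ defects. The second sequence is longer than the first by at most $Zg$. Hence at most $Zg+2EG/\gamma\le L$ columns of the alignment are not matches. In particular, the positions of two aligned letters differ by at most $L$.

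Let $1\le e<E$. In both sequences, the positions in $(esg+L,\ (e+1)sg]$ lie between marks $e$ and $e+1$. Consider the positions of $\sigma^1$ in $(esg+2L,\ (e+1)sg-L]$. At least $sg-4L\ge(L+1)\kappa$ of them are matched, so they contain $\kappa$ consecutive match columns. Cut the alignment just before these columns.

By the de Bruijn property, the number of skeleton letters before this cut in $\sigma^2$ exceeds the number in $\sigma^1$ by $\zeta_eg$, for some integer $\zeta_e$. Put $\zeta_0=0$ and $\zeta_E=Z$. The cuts divide the alignment into $E$ windows. Window $e$ aligns words
$$\pi\,\Gamma^k\mu_e\Gamma^l\,\pi'\qquad\text{and}\qquad\pi\,\Gamma^{k'}\mu'_e\Gamma^{l'}\pi',$$
where $k'-k=z^*_e-\zeta_{e-1}$ and $(k'+l')-(k+l)=\zeta_e-\zeta_{e-1}$. Define its *gain* as its score minus $\|\pi\Gamma^{k+l}\pi'\|$. The gain is at most $G_0$ for a skip mark and at most $2U$ for a data mark.

*Windows with $\zeta_e=\zeta_{e-1}$.* For a skip mark the gain is at most $0$, because the second word is just the skeleton. For a data mark with $\zeta_e=z^*_e$, removing the common prefix and suffix leaves $a^c$ and $b^c$. The gain is then at most $cw_{ab}$.

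We claim that a data mark with $\zeta_e\ne z^*_e$ has gain at most $0$. After removing a common prefix and suffix, we have $\mu_e\Gamma^j$ against $\Gamma^j\mu'_e$ with $j\ge1$, or the symmetric configuration. Suppose that an alignment of these words scores more than $\|\Gamma^j\|$. It has fewer than $2U/\gamma$ defects, and the two words have equal length. So all but at most $L'=\lceil8U/\gamma\rceil$ of its columns are matches between skeleton letters.

Since $g\ge(L'+1)(\kappa+1)$, there are $\kappa$ consecutive columns of this kind. Their positions in the two copies of $\Gamma^j$ are congruent modulo $g$ and differ by at most $L'<g$. They are therefore equal. Cutting there writes $\Gamma^j=\Gamma'\Gamma''$, with $\mu_e\Gamma'$ aligned to $\Gamma'$ and $\Gamma''$ aligned to $\Gamma''\mu'_e$. The score is at most $\|\Gamma'\|+\|\Gamma''\|$, a contradiction.

*Windows in which $\zeta$ changes.* Define the *net gain* of window $e$ as its gain minus $G_0(\zeta_e-\zeta_{e-1})$. The score of the whole alignment is $w\cdot v_0$ plus the total net gain. By (8), this total is nonnegative.

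If $\zeta$ drops by $j\ge1$, the window has at least $jg$ defects, and its net gain is at most $G-\gamma jg+jG\le-G_0$. If $\zeta$ rises at a data mark, or rises by at least two at a skip mark, the net gain is at most $2U-G_0$. In all other cases it is at most $2U$. Since $G_0>2UE$, none of these three events can occur.

Thus $\zeta$ is nondecreasing, and constant across each column of the table. It defines a staircase. The skip marks have net gain at most $0$, and the data marks of column $p$ have total gain at most $w\cdot v(p,z_p)$. This proves (7).

Finally, $\mathrm{face}_w$ of a polytope is the subdifferential of its support function at $w$, so it depends only on that function near $w$. By (7), the faces of $P(\sigma^1,\sigma^2)$ exposed by $\mathcal C_\gamma$ are the translates by $v_0$ of the corresponding faces of the convex hull of the staircase values. Two such faces that meet share a vertex, and hence an optimal staircase. $\square$

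### 3.4 Distributing the coefficients over the parameters

The box (5) contains about $N^{h+2}$ points. The next lemma represents all of them by vectors in a $d$-dimensional cube of comparable size.

**Lemma 10** *Let $d\ge h+2$, let $N\ge2$ be an integer, and put $U=\lceil N^{(h+2)/d}\rceil$. There are linearly independent $u^0,\dots,u^h\in\mathbb Z_{\ge0}^d$ such that every integer vector $(c_0,\dots,c_h)$ satisfying (5) equals $(u^0\cdot v,\dots,u^h\cdot v)$ for some $v\in\mathbb Z^d$ with $|v|_\infty=O_d(U)$.*

*Proof* Note that $U\le N$, and put $k=d-h-1\ge1$. Choose powers $Q_0,\dots,Q_h$ of the first $h+1$ primes, one for each prime, with $Q_0=\Theta(N^2/U)$ and $Q_j=\Theta(N/U)$ for $j\ge1$. Their product is $O(U^k)$. Writing $v=(a_0,\dots,a_h,b_0,\dots,b_{k-1})$, define
$$u^j\cdot v=Q_ja_j+\sum_{i<k}(U^i\bmod Q_j)\,b_i .$$
By the Chinese remainder theorem, some nonnegative integer less than $\prod Q_j$ is congruent to $c_j$ modulo $Q_j$ for all $j$. Write it as $\sum_ib_iU^i$ with $b_i=O(U)$. Each equation $u^j\cdot v=c_j$ then has an integer solution $a_j=O(U)$. $\square$

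Putting the pieces together gives the lower bound.

**Theorem 11** *Let $1\le h\le d-2$.*

*(a) For all large $n$, there are a lattice polytope $P\subset[0,n]^d$ and an $h$-dimensional affine subspace that exposes $\Omega(n^{dh/(h+2)})$ vertices of $P$.*

*(b) Fix a scoring scheme with $d$ parameters and $\mathcal C\ne\emptyset$, and fix $\varepsilon>0$. For all large $n$, there are sequences $\sigma^1,\sigma^2$ of length at most $n$ and an $h$-dimensional parallelepiped $W\subset\mathcal C$ that exposes at least $n^{dh/(h+2)-\varepsilon}$ pairwise disjoint faces of $P(\sigma^1,\sigma^2)$.*

*Consequently, the maximum number of optimality regions, over all pairs of sequences of length at most $n$ and all $h$-dimensional affine families of scores, is $n^{dh/(h+2)-o(1)}$.*

*Proof* Write $u(\lambda)=u^0+\sum_j\lambda_ju^j$.

(a) For each $x\in\mathbb Z^h$ with $|x|\le N/2$, Lemma 10 gives a vector $a_x$ of size $O(N^{(h+2)/d})$ with $u(\lambda)\cdot a_x=2\lambda\cdot x-|x|^2$. Among these $\Omega(N^h)$ vectors, $a_x$ is the unique maximizer at $\lambda=x$. Take $N$ to be a small constant multiple of $n^{d/(h+2)}$ and translate.

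(b) Extend a primitive vector of $\mathcal C$ to a basis of $\mathbb Z^d$, and add a large multiple of it to the other basis vectors. This gives a fixed matrix $A\in GL_d(\mathbb Z)$ with all columns in $\mathcal C$. By compactness, $A$ maps all nonzero nonnegative vectors into some $\mathcal C_\gamma$.

Take the table of Lemma 8, and let $W=\{Au(\lambda):\lambda\in[0,N]^h\}$. Represent each entry by a vector $v$ as in Lemma 10, and replace the entry by $A^{-\mathsf T}v$. The inner product of this vector with $Au(\lambda)$ is the original entry. By Proposition 9 with $M=B^2$, we obtain $B^{mh}$ pairwise disjoint faces from sequences of length at most
$$B^{13+(m+1)(h+2)/d}$$
for large $B$. The ratio of the two exponents tends to $dh/(h+2)$ as $m\to\infty$. Fix $m$ large in terms of $\varepsilon$, and take $B$ as large as $n$ permits.

The last assertion follows from (b) and Theorem 5, whose constant is uniform over affine families. $\square$

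## 4 A fixed curve of parameters

The family in Theorem 11 depends on $n$. We now fix the family in advance. Call an analytic curve $w(t)\in\mathbb R^d$ on a compact interval *nondegenerate* if its coordinate functions are linearly independent. We assume $d\ge2$. We need the following special case of [Bernik, Kleinbock and Margulis, 2001, Theorem 1.4].

**Theorem 12** *Let $w$ be a nondegenerate analytic curve with $w_1=1$. There are a subinterval $I$ and constants $C,a>0$ with the following property. Let $0<\delta\le1$, $K>0$ and $S\ge1$, with $\delta KS^{d-2}\le1$. Consider the set of $t\in I$ for which some $v\in\mathbb Z^d$ with $(v_2,\dots,v_d)\ne0$ satisfies*
$$|w(t)\cdot v|<\delta,\qquad|w'(t)\cdot v|<K,\qquad|v_2|,\dots,|v_d|<S .$$
*Its measure is at most $C\max\big(\delta,(\delta KS^{d-2})^{1/d}\big)^a$.*

By restricting, rescaling and reparametrizing, and changing the overall sign if necessary, we may assume that $w_1(t)=1$ and $w_2(t)=t$.

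**Lemma 13** *There is a constant $C_2$ such that the following holds for all large $U$, with $\rho=U^{-d/3}$. For a set of $t\in I$ of measure at least $|I|/2$, every point of $\mathbb R^d$ differs from a lattice point by a vector $k$ with*
$$|k|\le C_2U,\qquad|w(s)\cdot k|\le C_2U\max(\rho,|s-t|)^2\quad\text{for all }s\in I.$$

*Proof* Let $\mathcal B_t$ be the symmetric convex body defined by $|w(t)\cdot v|<U\rho^2$, $|w'(t)\cdot v|<U\rho$ and $|v_2|,\dots,|v_d|<U$. Its volume is $\Omega(U^d\rho^3)=\Omega(1)$.

Apply Theorem 12 with $(\delta,K,S)=\varepsilon(U\rho^2,U\rho,U)$. The body $\varepsilon\mathcal B_t$ contains a nonzero lattice point only for a set of $t$ of measure at most $C\varepsilon^a$. Fix $\varepsilon<1$ so that this is at most $|I|/2$. For all other $t$, Minkowski's second theorem bounds all successive minima of $\mathcal B_t$ by a constant. Every point therefore differs from a lattice point by a vector $k$ in a bounded multiple of $\mathcal B_t$. Taylor's formula for $w(s)\cdot k$ finishes the proof. $\square$

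**Theorem 14** *Let $W$ be a nondegenerate analytic curve in $\mathbb R^d$.*

*(a) The maximum of $\mathrm{ex}(P,W)$ over lattice polytopes $P\subset[0,n]^d$ is $\Theta(n^{d/3})$.*

*(b) Suppose that $W$ meets the cone $\mathcal C$ of a scoring scheme. For every $\varepsilon>0$ and all large $n$, there are sequences of length at most $n$ whose alignment polytope has at least $n^{d/6-\varepsilon}$ pairwise disjoint faces exposed by $W$.*

*Proof* (a) The upper bound is Theorem 5. For the lower bound, choose $\Omega(1/\rho)$ values of $t$ as in Lemma 13, at mutual distances at least $\rho$. Use the lemma to round $3C_2U(-t^2,2t,0,\dots,0)$ to a lattice point $a_t$ of norm $O(U)$. For distinct chosen values $s$ and $t$,
$$w(s)\cdot(a_s-a_t)\ge3C_2U(s-t)^2-C_2U\rho^2-C_2U(s-t)^2>0 .$$
So the curve exposes all $\Omega(U^{d/3})$ of these points.

(b) Begin by restricting the curve so that it lies in some $\mathcal C_\gamma$. Take the table of Lemma 8 with $h=1$, and put $U=N^{6/d}$, so that $\rho=N^{-2}$. Choose $t$ as in Lemma 13 with $[t,t+\rho]\subset I$. Put $s=t+\rho\lambda/N$ and $\theta=B^3U\rho^2$.

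For each entry, $\theta(c_0+c_1\lambda)$ is an affine function of $s$. It therefore equals $w(s)\cdot v^*$ for a real vector $v^*$ of norm $O(\theta N^2/\rho)=O(B^3U)$. Round $v^*$ to a lattice vector $v$ by Lemma 13. For $0\le\lambda\le N$ and large $B$, the number $w(s)\cdot v/\theta$ differs from the entry by at most $C_2/B^3<1/(2T)$.

The original staircase values are integers on $\Lambda$. So at each point of $\Lambda$, a staircase that is optimal for the rounded table is optimal for the original one. Proposition 9 now gives $B^m$ pairwise disjoint faces from sequences of length at most $B^{16+6(m+1)/d}$. Take $m$ large. $\square$

**Conclusions:** Confining the parameters of a model of dimension $d$ to a definable family of dimension $h$ leaves $O(n^{dh/(h+2)})$ explanations. This exponent is optimal, and for $h\le d-2$ it is already attained by pairwise alignment over a fixed alphabet. Passing to a single free parameter thus divides the exponent by about three when $d$ is large. It does not remove the dependence on $d$, as freezing coordinates does. Along a fixed nondegenerate curve, the exponent for general lattice polytopes is exactly $d/3$. For alignments along such a curve in $\mathcal C$ we have placed it between $d/6$ and $d/3$, and its exact value remains open.
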